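# Consistency of robust optimization in high dimension: a transfer theorem for subgaussian data

Claude

*Autonomous unpublished manuscript*

The probability guarantees of robust optimization concern random perturbations of a known nominal parameter. They can fail when that parameter is estimated, because the decision then depends on the estimation error. The usual remedy, a confidence ellipsoid, costs a factor $\sqrt d$ in dimension $d$. We show that a factor $\log d$ suffices. Let the parameter lie in a known convex compact set and be the mean of $N\gtrsim\log d$ i.i.d. subgaussian observations with known variance proxy. Consider any bounded, lower semicontinuous loss on a compact decision set. Whatever can be guaranteed without data under all subgaussian perturbations of a size of order $\log d/\sqrt N$ can then be guaranteed from the data, up to a small additive error and uniformly in the true parameter. Consequently, well-posedness under such perturbations implies consistency. For finitely many constraints that are concave in the parameter and satisfy a Slater condition, suitably centered ellipsoids of logarithmic radius give feasible solutions. For normal data and a parameter that enters only the objective, and does so affinely, a converse determines the minimax regret up to logarithmic factors in accuracy and sample size. The estimators are randomized and depend on the problem. No efficient algorithm is claimed.

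*Key words:* robust optimization; consistency; well-posedness; minimax regret; portfolio optimization

*MSC2020 Subject Classification:* Primary: 90C17, 62C20; Secondary: 90C31, 94A34, 91G10

---

**1. Motivation and introduction.** There are two established ways to choose the size of an uncertainty set. In the first, a nominal parameter is known and the actual parameter is a random perturbation of it. If the perturbation is subgaussian of size $s$, a ball of radius $s\sqrt{2\log(m/\alpha)}$ protects $m$ linear constraints with probability $1-\alpha$. This holds in every dimension $d$, although the ball may hardly ever contain the parameter; see Ben-Tal, El Ghaoui and Nemirovski [2] and Bertsimas, den Hertog and Pauphilet [3].

In the second, the true parameter is fixed and the nominal one is estimated from $N$ observations. One then robustifies over a confidence set, typically a ball of radius $\sqrt{d/N}$. Werner [22] proved that, under regularity and uniqueness assumptions, well-posedness makes the resulting solutions consistent for fixed $d$. He also asked for general statements on their efficiency.

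It is tempting to treat the second situation as an instance of the first, with $s=1/\sqrt N$. For the sample mean this is wrong by a factor $\sqrt d$, since an optimizer seeks out the directions in which the estimate errs. We show that the identification becomes correct, up to a factor $\log d$, when the sample mean is replaced by a suitable estimator. Under the assumptions of Sections 1.1 and 1.2 we obtain the following results.

- The minimax risk exceeds by at most $\delta$ the risk of deciding *without data* under the worst subgaussian perturbation of a size of order $\log(d/\delta)/\sqrt N$. The loss takes values in $[0,1]$ and is lower semicontinuous on a compact decision set. Its dependence on the parameter only has to be measurable (Theorem 2.1).
- A conic program that is well-posed under perturbations of size $s\le1$ can be solved, feasibly and almost optimally, from $O(s^{-2}\log^2d)$ observations (Theorem 3.1).
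- The shape of a symmetric convex confidence set may depend on its own center, through any mapping with closed graph, at the price of a factor $\log d$ (Theorem 3.2).
- For $m$ constraints that are concave in the parameter, and under a Slater condition, balls of radius $O(\log d\,\sqrt{\log(2m)/N})$ suffice (Theorem 3.3). In Example 3.1 this requires $O(\log^2d)$ observations, while every fixed convex shape around the sample mean requires order $d$.
- For normal data, certain constraints and an objective affine in the parameter, there is a converse up to logarithmic factors (Theorem 3.4).

Uncertainty sets smaller than confidence sets have been studied before. The guarantees of Gupta [13] are Bayesian, those of Lam [15] and of Duchi, Glynn and Namkoong [7] are asymptotic, and those of Gao [12] depend on the complexity of the loss class. Ours hold in finite samples for every parameter, with no complexity term for the decision set.

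General minimax results over convex parameter sets are known for linear functionals (Donoho [6]), for Euclidean loss (Neykov [17]) and for structured sets and norms (Juditsky and Nemirovski [14]). Yang and Yuan [24] determine the regret of linear optimization up to constants when the mean is unrestricted, and locally in fixed dimension. These results are sharper in their own settings, but they do not cover general losses or uncertain constraints.

Our main step is Proposition 2.1. For every prior, part of the data can be discarded so that the remaining posterior is close to a subgaussian law. Elder [10, 11] identified subgaussian posteriors as a protection against adaptively chosen questions, and showed that priors built from error-correcting codes defeat many natural procedures. The decompositions of Eldan [9] and of El Alaoui and Montanari [8] bound the posterior covariance on average, which does not control a direction chosen after seeing the data. To our knowledge, Proposition 2.1 and Theorem 2.1 are new.

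Section 2 proves the transfer theorem. Section 3 draws the consequences for robust optimization, and Section 4 treats mean-variance portfolios.

**1.1 Setup.** As in [22], we consider
$$\min_{x\in X}\ f(x,u)\quad\text{s.t.}\quad g(x,u)\in-K. \tag{$P_u$}$$
The sets $X\subset\mathbb R^n$ and $\bar U\subset\mathbb R^d$ are non-empty, convex and compact, $u\in\bar U$, and $K\subset\mathbb R^m$ is a closed convex cone. The functions $f$ and $g$ are continuous, and respectively convex and $K$-convex in $x$. Each $(P_u)$ is assumed feasible. Its optimal value $f^*(u)$ is then lower semicontinuous in $u$.

For a non-empty, convex and compact $U\subset\bar U$, the robust counterpart is
$$\min_{x\in X}\ \max_{v\in U}f(x,v)\quad\text{s.t.}\quad g(x,v)\in-K\quad\forall v\in U. \tag{$RC_U$}$$
Its optimal value is denoted by $F^*(U)$ and its solution set by $\mathcal S(U)$.

**1.2 Statistical assumptions.** All norms are Euclidean.

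DEFINITION 1.1 *A law $P$ on $\mathbb R^d$ is called $s$-subgaussian around $z$ if*
$$\int e^{t^\top(v-z)}\,P(dv)\le e^{s^2\|t\|^2/2}\qquad\forall t\in\mathbb R^d .$$
*For $z\in\bar U$, let $\mathcal P_s(z)$ be the set of all such laws that are supported in $\bar U$.*

We observe i.i.d. vectors $R_1,\dots,R_N$. Their unknown law $Q$ belongs to the class $\mathcal Q$ of all laws that are $1$-subgaussian around some $u=u(Q)\in\bar U$. This includes $\mathcal N(u,I)$, and any known positive definite variance proxy reduces to this case by a linear change of variables. An *estimator* is a measurable function of the observations and of independent auxiliary randomness.

Throughout, $\alpha,\delta\in(0,1)$, and we put
$$L:=\big\lceil\log_2(\sqrt d/\delta)\big\rceil,\qquad s_N:=\frac{8L}{\sqrt N}. \tag{1.1}$$
We always assume $N\ge L$.

**1.3 Basic properties.** We write $D(\cdot\,\|\,\cdot)$ for relative entropy, $I$ for mutual information and $\mathcal L$ for the law of a random variable. We use the chain rule, convexity, the data processing inequality and Pinsker's inequality $d_{TV}\le\sqrt{D/2}$; see [18]. The following facts are standard.

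LEMMA 1.1 *Let $P$ be $s$-subgaussian around $z$.*

- (i) *$P$ has mean $z$ and covariance matrix at most $s^2I$.*
- (ii) *Every law $P'$ with mean $z'$ satisfies $\|z'-z\|^2\le2s^2D(P'\|P)$.*
- (iii) *A convex Borel set at distance at least $\rho$ from $z$ has probability at most $e^{-\rho^2/2s^2}$.*
- (iv) *$P\big(\|v-z\|>2s\sqrt{d+\log(1/\alpha)}\big)\le\alpha$.*

PROOF. For (i), expand at $t=0$. The variational formula for relative entropy gives $t^\top(z'-z)\le D(P'\|P)+s^2\|t\|^2/2$, and $t=(z'-z)/s^2$ yields (ii). Statement (iii) is Chernoff's bound for a separating half-space. Integrating Definition 1.1 over $t\sim\mathcal N(0,I/2s^2)$ gives $\int e^{\|v-z\|^2/4s^2}dP\le2^{d/2}$, and (iv) follows from Markov's inequality. $\square$

**2. The transfer theorem.** The following is our main result.

THEOREM 2.1 *Let the assumptions of Section 1.2 hold, and let $A$ be a non-empty compact metric space. Let $\ell:A\times\bar U\to[0,1]$ be lower semicontinuous in the first argument and Borel measurable in the second. Then there is an estimator $\hat a$ with values in $A$ such that*
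$$\sup_{Q\in\mathcal Q}\ \mathbf E_Q\,\ell(\hat a,u(Q))\ \le\ \sup_{z\in\bar U}\ \sup_{P\in\mathcal P_{s_N}(z)}\ \inf_{a\in A}\int\ell(a,v)\,P(dv)\ +\ \delta. \tag{2.1}$$

On the left, the parameter is fixed and the decision depends on the noise. On the right there are no data, and the decision is made before the perturbation is drawn. The proof takes the rest of this section.

**2.1 Splitting a law into subgaussian pieces.** The first tool is the optimal channel of rate-distortion theory. The proof below uses the classical optimality conditions of Blahut [4] and Lindsay [16]. The covariance bound implied by (i) is familiar from Rose [19].

LEMMA 2.1 *Let $Y$ take finitely many values in $\mathbb R^d$, let $r>0$, and put $\varphi_z(y):=e^{-\|y-z\|^2/2r}$. There is a finitely supported law $\nu$ on the convex hull of these values such that a variable $Z$ drawn from*
$$q(z\,|\,Y):=\frac{\nu(z)\varphi_z(Y)}{M(Y)},\qquad M(y):=\sum_z\nu(z)\varphi_z(y), \tag{2.2}$$
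*has the following properties.*

- (i) *$\mathcal L(Y\,|\,Z=z)$ is $\sqrt r$-subgaussian around $z$.*
- (ii) *$I(Y;Z)\le\mathbf E\|Z-a\|^2/2r$ for every $a\in\mathbb R^d$.*

PROOF. Let $C$ be the convex hull of the values of $Y$. The vectors $(\varphi_z(y))_y$ with $z\in C$ form a compact set in a finite-dimensional space and have positive entries. Their convex hull is compact as well. Hence some finitely supported $\nu$ on $C$ maximizes $\mathbf E\log M(Y)$.

Differentiating in the direction of a point mass gives
$$\mathbf E\big[\varphi_z(Y)/M(Y)\big]\le1 \tag{2.3}$$
for $z\in C$. Projecting $z$ onto $C$ does not decrease $\varphi_z(Y)$, so (2.3) holds for all $z\in\mathbb R^d$. For the same reason, $\mathbf E\log M(Y)\ge\mathbf E\log\varphi_a(Y)$ for all $a\in\mathbb R^d$.

The $\nu$-average of the left side of (2.3) equals one. Thus equality holds at every atom of $\nu$. It follows that $Z$ has law $\nu$ and that
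$$\mathbf P(Y=y\,|\,Z=z)=\mathbf P(Y=y)\,\varphi_z(y)/M(y).$$
Since $\varphi_{z+rt}(y)/\varphi_z(y)=e^{t^\top(y-z)-r\|t\|^2/2}$, inequality (2.3) at $z+rt$ is statement (i). In particular $\mathbf E[Y|Z]=Z$. Therefore
$$I(Y;Z)=\mathbf E\log\frac{\varphi_Z(Y)}{M(Y)}\le\frac{\mathbf E\|Y-a\|^2-\mathbf E\|Y-Z\|^2}{2r}=\frac{\mathbf E\|Z-a\|^2}{2r}.\qquad\square$$

**2.2 Finding the pieces from data.** Applied to a random parameter, Lemma 2.1 gives a center around which that parameter is subgaussian, but this center is not observable. Applied to an observation, it gives an observable center, which is fitted in part to the noise. We therefore repeat the construction on fresh observations, with slowly increasing $r$, and show that the overfitting decays geometrically.

PROPOSITION 2.1 *Let $\theta$ be a random variable with finitely many values, and let $u=u(\theta)\in\bar U$. Given $\theta$, let $Y_1,\dots,Y_L$ be i.i.d., finitely valued and $\sigma$-subgaussian around $u$. Then there are finitely valued random vectors $Z^*,\hat Z\in\bar U$ with the same law such that*

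- (i) *$\mathcal L(u\,|\,Z^*=z)\in\mathcal P_s(z)$ with $s=4\sigma\sqrt{L+1}$,*
- (ii) *$\hat Z$ is a function of $Y_1,\dots,Y_L$ and of independent randomness,*
- (iii) *$d_{TV}\big(\mathcal L(\theta,Z^*),\mathcal L(\theta,\hat Z)\big)\le0.8\sqrt d\,2^{-L}$.*

PROOF. Adjoin a further conditionally independent copy $Y_{L+1}$, which is used only in the analysis. Put $r_k:=16k\sigma^2$ and $Z_0:=0$.

For $k=1,\dots,L$ and each value $a$ of $Z_{k-1}$, let $q_{k,a}$ be the channel (2.2) for the law $\mathcal L(Y_k|Z_{k-1}=a)$ and $r=r_k$. Draw $Z_k$ from $q_{k,Z_{k-1}}(\cdot|Y_k)$ with fresh randomness. The channels depend only on the joint law of the variables, so $Z_k$ is a randomized function of $Y_1,\dots,Y_k$. Lemma 2.1 gives
$$\mathcal L(Y_k\,|\,Z_{k-1},Z_k)\ \text{ is $\sqrt{r_k}$-subgaussian around } Z_k, \tag{2.4}$$
$$I(Y_k;Z_k\,|\,Z_{k-1})\le\frac{e_k}{2r_k},\qquad e_k:=\mathbf E\|Z_k-Z_{k-1}\|^2. \tag{2.5}$$
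We measure the overfitting in round $k$ by
$$\gamma_k:=\mathbf E\,D\big(q_{k,Z_{k-1}}(\cdot|Y_k)\,\big\|\,q_{k,Z_{k-1}}(\cdot|Y_{k+1})\big).$$
Steps 1 and 2 adapt known arguments on the generalization error of Gibbs rules; see Aminian et al. [1], Russo and Zou [20], and Xu and Raginsky [23].

*Step 1: a formula for $\gamma_k$.* By (2.2), there are functions $c_a$ with
$$\log\frac{q_{k,a}(z|y)}{q_{k,a}(z|y')}=\frac{z^\top(y-y')}{r_k}+c_a(y)-c_a(y').$$
The law of $(Z_{k-1},Y_k,Y_{k+1})$ is symmetric in its last two entries, so the terms $c_a$ cancel in expectation. Since $\mathbf E[Y_{k+1}|\theta,Z_k]=u$, we obtain
$$r_k\gamma_k=\mathbf E\big[Z_k^\top(Y_k-u)\big]. \tag{2.6}$$
For $k=1$, write $Z_1=u+(Y_1-u)+(Z_1-Y_1)$. Then (2.4), Lemma 1.1(i) and the Cauchy–Schwarz inequality give $r_1\gamma_1\le d\sigma^2+d\sigma\sqrt{r_1}$. Hence
$$\gamma_1\le5d/16. \tag{2.7}$$

*Step 2: a short move overfits little.* Given $(\theta,Z_{k-1})$, the law of $Z_k$ is the average of $q_{k,Z_{k-1}}(\cdot|Y_{k+1})$ over $Y_{k+1}$, and $Y_{k+1}$ is independent of $Y_k$. By convexity of relative entropy,
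$$I(Y_k;Z_k\,|\,\theta,Z_{k-1})\le\gamma_k.$$
The law $\mathcal L(Y_k|\theta,Z_{k-1})$ is $\sigma$-subgaussian around $u$. Lemma 1.1(ii) therefore gives
$$\mathbf E\big\|\mathbf E[Y_k\,|\,\theta,Z_{k-1},Z_k]-u\big\|^2\le2\sigma^2\gamma_k.$$
In (2.6) we may replace $Z_k$ by $Z_k-Z_{k-1}$, because $\mathbf E[Z_{k-1}^\top(Y_k-u)]=0$. The Cauchy–Schwarz inequality then yields $r_k\gamma_k\le\sqrt{2\sigma^2\gamma_ke_k}$, that is,
$$\gamma_k\le2\sigma^2e_k/r_k^2. \tag{2.8}$$

*Step 3: the next observation is almost subgaussian around $Z_k$.* Let $p(a,y,y')$ be the law of $(Z_{k-1},Y_k,Y_{k+1})$. By its symmetry, the vectors
$$(Z_{k-1},Y_k,Y_{k+1},Z_k)\quad\text{and}\quad(Z_{k-1},Y_{k+1},Y_k,Z_k)$$
have the laws $p(a,y,y')q_{k,a}(z|y)$ and $p(a,y,y')q_{k,a}(z|y')$. The relative entropy of the first with respect to the second is $\gamma_k$. Keeping only the last two entries gives
$$\mathbf E\,D\big(\mathcal L(Y_{k+1}|Z_k)\,\big\|\,\mathcal L(Y_k|Z_k)\big)\le\gamma_k.$$
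For any finitely valued random variable $W$, the chain rule now gives
$$\mathbf E\,D\big(\mathcal L(Y_{k+1}|Z_k,W)\,\big\|\,\mathcal L(Y_k|Z_k)\big)\le I(Y_{k+1};W|Z_k)+\gamma_k.$$
Averaging (2.4) over $Z_{k-1}$ shows that $\mathcal L(Y_k|Z_k)$ is $\sqrt{r_k}$-subgaussian around $Z_k$. By Lemma 1.1(ii),
$$\mathbf E\big\|\mathbf E[Y_{k+1}|Z_k,W]-Z_k\big\|^2\le2r_k\big(I(Y_{k+1};W|Z_k)+\gamma_k\big). \tag{2.9}$$

*Step 4: contraction.* Let $k<L$ and take $W=Z_{k+1}$. By (2.4), the left side of (2.9) is $e_{k+1}$. With (2.5) we get
$$e_{k+1}\le\frac{k}{k+1}\,e_{k+1}+2r_k\gamma_k,$$
and thus $e_{k+1}\le32\sigma^2k(k+1)\gamma_k$. Inserting this into (2.8) gives
$$(k+1)\gamma_{k+1}\le\tfrac14\,k\gamma_k.$$
Together with (2.7), this proves
$$L\gamma_L\le\tfrac54\,d\,4^{-L}. \tag{2.10}$$

*Step 5: the last round needs almost no data.* For each value $a$ of $Z_L$, apply Lemma 2.1 to $\mathcal L(u|Z_L=a)$ with $r=r_{L+1}$. Draw $Z^*$ from the resulting channel with input $u$. Then $Z^*\in\bar U$ by convexity, and averaging over $Z_L$ proves (i). Moreover,
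$$J:=I(\theta;Z^*|Z_L)=I(u;Z^*|Z_L)\le\frac{\mathbf E\|Z^*-Z_L\|^2}{2r_{L+1}}.$$
Given $\theta$, the variable $Y_{L+1}$ is independent of $(Z_L,Z^*)$. Hence
$$\mathbf E[Y_{L+1}|Z_L,Z^*]=\mathbf E[u|Z_L,Z^*]=Z^*,\qquad I(Y_{L+1};Z^*|Z_L)\le J.$$
Inequality (2.9) with $k=L$ and $W=Z^*$ now gives $J\le\frac{L}{L+1}(J+\gamma_L)$, so $J\le L\gamma_L$.

Finally, draw $\hat Z$ from $\mathcal L(Z^*|Z_L)$ with fresh randomness. It satisfies (ii) and has the same law as $Z^*$. The relative entropy of $\mathcal L(\theta,Z_L,Z^*)$ with respect to $\mathcal L(\theta,Z_L,\hat Z)$ equals $J$. By (2.10) and Pinsker's inequality, the distance in (iii) is at most $\sqrt{5/8}\,\sqrt d\,2^{-L}$. $\square$

**2.3 From priors to uniform guarantees.** It remains to discretize the observations and to apply a minimax argument.

PROOF OF THEOREM 2.1. Form $L$ disjoint blocks of $b=\lfloor N/L\rfloor>N/2L$ observations. Round each block mean to the grid $h\mathbb Z^d$, choosing independently in each coordinate between the two neighboring grid values so that the rounding is unbiased. By Hoeffding's lemma, the resulting i.i.d. vectors $Y_1,\dots,Y_L$ are $\sigma$-subgaussian around $u(Q)$ with $\sigma^2=1/b+h^2/4$. Choose $h>0$ such that $\sigma^2=2L/N$. Then $4\sigma\sqrt{L+1}\le s_N$.

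A *rule* $\kappa$ assigns a law on $A$ to each point of the countable set $(h\mathbb Z^d)^L$. The rules form a convex set which is compact in the product of the weak topologies. The risk $\mathcal R(\kappa,Q)=\mathbf E_Q\,\ell(\hat a,u(Q))$ is affine and lower semicontinuous in $\kappa$.

Write $V+\delta$ for the right side of (2.1). By compactness, it suffices to find, for each finite $\Theta\subset\mathcal Q$, a rule with $\mathcal R(\kappa,Q)\le V+\delta$ for all $Q\in\Theta$. Suppose there is none. Separating the convex set of risk vectors from $(-\infty,V+\delta]^\Theta$ gives a prior $\pi$ on $\Theta$ with
$$\sum_{Q\in\Theta}\pi(Q)\,\mathcal R(\kappa,Q)\ge V+\delta\qquad\text{for all }\kappa. \tag{2.11}$$

Let $\theta\sim\pi$ and $T>0$. Put $Y_k':=Y_k$ if $\|Y_k\|\le T$, and otherwise put $Y_k':=\mathbf E[Y_k\,|\,\theta,\|Y_k\|>T]$. These variables are finitely valued. Given $\theta$, they are i.i.d. and, by Jensen's inequality, $\sigma$-subgaussian around $u$. Choose $T$ so large that $Y_k'=Y_k$ for all $k\le L$ with probability at least $1-0.1\delta$.

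Apply Proposition 2.1 to the $Y_k'$. For each value $z$ of $Z^*$, let $a(z)$ minimize the lower semicontinuous function $a\mapsto\mathbf E[\ell(a,u)|Z^*=z]$. By Proposition 2.1(i), the minimum is at most $V$. By Proposition 2.1(iii) and (1.1),
$$\mathbf E\,\ell(a(\hat Z),u)\le V+0.8\delta.$$
Feed the same procedure with the $Y_k$ instead of the $Y_k'$, extending it arbitrarily to new inputs. This gives a rule with Bayes risk at most $V+0.9\delta$, which contradicts (2.11). $\square$

**3. Consistency of robust optimization in high dimension.** Each estimator in this section is obtained from Theorem 2.1 by a choice of $A$ and $\ell$. All probability statements about estimators hold for every $Q\in\mathcal Q$, with $u=u(Q)$, unless normality is stated.

**3.1 Well-posedness implies consistency.** We call $x\in X$ an *$\varepsilon$-solution* of $(P_v)$ if it is feasible for $(P_v)$ and $f(x,v)\le f^*(v)+\varepsilon$.

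DEFINITION 3.1 *The family $(P_u)$ is $(\varepsilon,\alpha)$-well-posed at radius $s$ if for every $z\in\bar U$ there is an $x\in X$ such that*
$$P\big(\{v: x\text{ is an $\varepsilon$-solution of }(P_v)\}\big)\ge1-\alpha\qquad\forall P\in\mathcal P_s(z).$$

This condition involves no data. If every $(P_u)$ has a Slater point, as in [22], it holds at some positive radius for all $\varepsilon,\alpha>0$. Indeed, $f^*$ is then continuous, and by compactness there is a $\rho>0$ such that the parameters within distance $\rho$ of any $z\in\bar U$ share an $\varepsilon$-solution. Chebyshev's inequality gives the radius $\rho\sqrt{\alpha/d}$. The actual radius can be larger by a factor of order $\sqrt d$, and it is the actual radius that enters the next result.

THEOREM 3.1 *If $(P_u)$ is $(\varepsilon,\alpha)$-well-posed at radius $s_N$, then some estimator is an $\varepsilon$-solution of the true problem with probability at least $1-\alpha-\delta$.*

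PROOF. Take $A=X$, and let $\ell(x,v)$ indicate that $x$ is not an $\varepsilon$-solution of $(P_v)$. The $\varepsilon$-solutions form a closed set, so $\ell(\cdot,v)$ is lower semicontinuous. Theorem 2.1 applies. $\square$

COROLLARY 3.1 *For each $N$, let a family of problems with parameter dimension $d_N$ be $(\varepsilon_N,\alpha_N)$-well-posed at radius $s_N'\le1$. Suppose that $\alpha_N\to0$ and $\sqrt N s_N'/\log(2d_N)\to\infty$. Then there are estimators which are $\varepsilon_N$-solutions with probability tending to one, uniformly over $\mathcal Q$.*

PROOF. Take $L=\lfloor\sqrt Ns_N'/8\rfloor$ and $\delta=\sqrt{d_N}\,2^{-L}$. Then $L\le N$, $s_N\le s_N'$ and $\delta\to0$. $\square$

At a fixed radius, the dimension may thus grow like $e^{o(\sqrt N)}$.

**3.2 Confidence sets whose shape depends on their center.** A good uncertainty set is thin in the directions to which the solution is sensitive, and these directions depend on the estimate. For the sample mean $\bar R$, adapting the shape in this way destroys coverage. The slab $\{w:|z^\top w|\le\|z\|\}$ has standard normal measure above $1/2$ for every $z$. Yet for normal data with $u=0$ and $z=\bar R$, it must be scaled by about $\sqrt{d/N}$ to contain $u-z$.

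THEOREM 3.2 *For $z\in\bar U$, let $B(z)\subset\mathbb R^d$ be convex, symmetric about the origin and of standard normal measure at least $1/2$. Assume that $z\mapsto B(z)$ has a closed graph. Then there is an estimator $\hat u\in\bar U$ such that*
$$\hat U:=\Big(\hat u+C\,s_N\sqrt{\log(2/\alpha)}\;B(\hat u)\Big)\cap\bar U$$
*contains $u$ with probability at least $1-\alpha-\delta$. Here $C$ is a universal constant. On this event every feasible point of $(RC_{\hat U})$ is feasible for $(P_u)$.*

PROOF. We use Talagrand's comparison inequality in its tail form [21, Theorems 8.5.5 and 8.6.1]. Let $v$ be $s$-subgaussian around $z$, let $T$ be a bounded symmetric set, and let $\xi\sim\mathcal N(0,I)$. With probability at least $1-\alpha$,
$$\sup_{t\in T}t^\top(v-z)\le C's\Big(\mathbf E\sup_{t\in T}t^\top\xi+\sqrt{\log(2/\alpha)}\,\sup_{t\in T}\|t\|\Big),$$
where $C'$ is universal.

Let $T$ be the polar of $B(z)$. Each $t\in T$ satisfies $\mathbf P(|t^\top\xi|\le1)\ge1/2$, so $\|t\|\le2$. The variable $\sup_{t\in T}t^\top\xi$ has median at most one, and by Gaussian concentration its mean is bounded by a universal constant. Hence, for a universal $C$, every $P\in\mathcal P_{s_N}(z)$ gives probability at most $\alpha$ to the event
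$$v-z\notin Cs_N\sqrt{\log(2/\alpha)}\,B(z).$$
Let $\ell(z,v)$ be the indicator of this event. It is lower semicontinuous in $z$ because the graph is closed. Apply Theorem 2.1 with $A=\bar U$. $\square$

**3.3 Small ellipsoids.** For finitely many concave constraints, the uncertainty set does not have to cover the parameter. Put $U_\rho(z):=\{v\in\bar U:\|v-z\|\le\rho\}$. For a general variance proxy, these balls are ellipsoids in the original coordinates.

THEOREM 3.3 *Let $K=\mathbb R^m_+$, let $f,g_1,\dots,g_m$ be concave in $u$, and put*
$$\rho:=s_N\sqrt{2\log\big((m+1)/\alpha\big)}.$$
*Assume that $(RC_{U_\rho(z)})$ has a Slater point for each $z\in\bar U$. Let $\varepsilon$ be any number with*
$$P\big(\{v:F^*(U_\rho(z))>f^*(v)+\varepsilon\}\big)\le\alpha\qquad\forall z\in\bar U,\ P\in\mathcal P_{s_N}(z). \tag{3.1}$$
*Then there are estimators $\hat u\in\bar U$ and $\hat x\in\mathcal S(U_\rho(\hat u))$ such that, with probability at least $1-3\alpha-\delta$,*

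- (i) *$\hat x$ is feasible for $(P_u)$ and $f(\hat x,u)\le F^*(U_\rho(\hat u))$,*
- (ii) *$F^*(U_\rho(\hat u))\le f^*(u)+\varepsilon$,*
- (iii) *$\|\hat u-u\|\le2s_N\sqrt{d+\log(1/\alpha)}$.*

PROOF. We first show that $A:=\{(z,x):z\in\bar U,\ x\in\mathcal S(U_\rho(z))\}$ is compact. For $v\in U_\rho(z)$ and $z'\in\bar U$, the point
$$z'+\frac{\rho}{\rho+\|z-z'\|}(v-z')$$
lies in $U_\rho(z')$ and within distance $\|z-z'\|$ of $v$. Thus $z\mapsto U_\rho(z)$ is Hausdorff continuous, and the robust objective and constraints are continuous in $(x,z)$.

Let $(z_k,x_k)\in A$ converge to $(z,x)$. Then $x$ is feasible for $(RC_{U_\rho(z)})$. Every strictly feasible point of this problem is eventually feasible at $z_k$, so its robust objective value at $z$ is not below that of $x$. By the Slater condition and convexity, such points are dense in the feasible set. Hence $(z,x)\in A$.

Let $\ell((z,x),v)$ indicate that one of (i)–(iii) fails for $(\hat u,\hat x,u)=(z,x,v)$. These conditions are closed on $A$, so $\ell$ is lower semicontinuous in its first argument.

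Fix $(z,x)\in A$ and $P\in\mathcal P_{s_N}(z)$. The $m+1$ sets
$$\{v\in\bar U:g_i(x,v)>0\},\qquad\{v\in\bar U:f(x,v)>F^*(U_\rho(z))\}$$
are convex and disjoint from $U_\rho(z)$. By Lemma 1.1(iii), their union has probability at most $\alpha$. Together with (3.1) and Lemma 1.1(iv), this gives $\int\ell((z,x),v)\,P(dv)\le3\alpha$. Theorem 2.1 completes the proof. $\square$

REMARK 3.1 *Condition (3.1) holds for all large $\varepsilon$, so it does not restrict (i) and (iii). For fixed $d$ and $\alpha=\delta=N^{-2}$, statement (iii) and the Borel–Cantelli lemma show that the sets $U_\rho(\hat u)$ are strongly consistent in the sense of [22, Definition 3.1].*

**3.4 Example.** The gain in Theorem 3.3 comes from the choice of the center. The next example shows that no fixed convex shape around the sample mean can replace it.

EXAMPLE 3.1 Let $\bar U$ be the ball of radius $3d$ around the origin. Consider
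$$\min\ -\frac{\tau_1}{\sqrt d}-\tau_2+d\|w_2\|\quad\text{s.t.}\quad\tau_i\le u^\top w_i,\quad i=1,2,$$
over $\|w_i\|\le1$ and $|\tau_i|\le3d$. The point $w_i=0$, $\tau_i=-1$ is a Slater point for every uncertainty set. If $U$ has distance $a$ from the origin, every robust solution has $\tau_1=a$, and
$$F^*(U)=-H(a),\qquad H(a):=a/\sqrt d+(a-d)_+ .$$
We will use that, for $b=\max(\|z\|,d)$,
$$(\|z+w\|-b)_+\le\frac{(\|z+w\|^2-b^2)_+}{2b}\le\frac{|z^\top w|}{b}+\frac{\|w\|^2}{2d}. \tag{3.2}$$

*The estimator of Theorem 3.3.* Let $s_N\le1$, let $v\sim P\in\mathcal P_{s_N}(z)$, and put $w=v-z$. Since $H$ is $2$-Lipschitz, (3.2) gives
$$F^*(U_\rho(z))-f^*(v)\le2\rho+\frac{\|w\|}{\sqrt d}+\frac{|z^\top w|}{b}+\frac{\|w\|^2}{2d}.$$
The last three terms have total mean at most $3s_N$. Thus (3.1) holds with $\varepsilon=2\rho+3s_N/\alpha$. Taking $\alpha=\delta=1/16$, we obtain for any $\varepsilon\le1$ an $\varepsilon$-solution with probability at least $3/4$ from
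$$N=O(\varepsilon^{-2}\log^2d)$$
observations.

*Fixed shapes around the sample mean.* Let the data be normal and let $d$ be large. Use $U=(\bar R+B)\cap\bar U$, where $B$ is any non-random closed convex set, and count an empty $U$ as a failure. Suppose that, for every $u$, the robust solution is an $\varepsilon$-solution with probability at least $3/4$.

At $u=0$, feasibility forces $a=0$, that is, $-\bar R\in B$. Hence $B$ contains a point $q$ with $\frac12\sqrt{d/N}\le\|q\|\le2\sqrt{d/N}$.

Now take $u=-2d\,q/\|q\|$, and apply (3.2) with $z=u+q$ and $w=\bar R-u$. Here $b=2d-\|q\|$, and the right side of (3.2) has mean at most $2/\sqrt N$. So, with probability at least $1-8/\sqrt d$,
$$a\le\|\bar R+q\|\le2d-\tfrac14\sqrt{d/N}.$$
The optimality gap $H(2d)-H(a)$ is then at least $\frac14\sqrt{d/N}$. Therefore
$$N\ge\frac{d}{16\,\varepsilon^2}.$$

**3.5 Efficiency.** Suppose that there are no uncertain constraints and that $f$ is affine in $u$. We show that the sufficient condition above is then also necessary, up to logarithmic factors. Define
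$$\Gamma(s):=\sup_{z\in\bar U}\ \sup_{P\in\mathcal P_s(z)}\Big(f^*(z)-\int f^*\,dP\Big),\qquad\Delta:=\max_{x\in X,\,u\in\bar U}\big(f(x,u)-f^*(u)\big).$$
Thus $\Gamma(s)$ is the largest expected gain from knowing a perturbation of size $s$ in advance. Let
$$\mathcal R_N^*:=\inf_{\hat x}\ \sup_{u\in\bar U}\ \mathbf E_u\big[f(\hat x,u)-f^*(u)\big]$$
be the minimax regret over all estimators, based on $N$ observations from $\mathcal N(u,I)$.

THEOREM 3.4 *If there are no uncertain constraints and $f$ is affine in $u$, then*
$$\frac1L\left(\Gamma\Big(\frac1{2\sqrt N}\Big)-\delta\Delta\right)\ \le\ \mathcal R_N^*\ \le\ \Gamma\Big(\frac{8L}{\sqrt N}\Big)+\delta\Delta .$$
*The upper bound is achieved, for all $Q\in\mathcal Q$, by a solution of $(P_{\hat u})$ for some estimator $\hat u$.*

PROOF. We may assume $\Delta>0$. Let $A$ be the compact set of pairs $(z,x)$ with $x$ optimal for $(P_z)$, and let $\ell((z,x),v)=(f(x,v)-f^*(v))/\Delta$. Every $P\in\mathcal P_s(z)$ has mean $z$, so $\int f(x,v)\,P(dv)=f^*(z)$. Theorem 2.1 gives the upper bound.

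For the lower bound, let $s=1/(2\sqrt N)$ and $V_0\sim P\in\mathcal P_s(z)$. Given $V_k$, let $S_k$ be a sample of size $N$ from $\mathcal N(V_k,I)$, and put $V_{k+1}:=\mathbf E[V_k|S_k]$. By Jensen's inequality and the convexity of $\bar U$, the law of each $V_k$ lies in $\mathcal P_s(z)$.

Any estimator $\hat x$ based on $S_k$ satisfies $\mathbf Ef(\hat x,V_k)=\mathbf Ef(\hat x,V_{k+1})$. This gives the usual Bayes bound (cf. [24, Lemma 3.1])
$$\mathcal R_N^*\ge\mathbf Ef^*(V_{k+1})-\mathbf Ef^*(V_k). \tag{3.3}$$
Comparing with a sample from $\mathcal N(z,I)$ gives $I(V_k;S_k)\le\frac N2\mathbf E\|V_k-z\|^2$. By Lemma 1.1(ii),
$$\mathbf E\|V_{k+1}-z\|^2\le2s^2I(V_k;S_k)\le\tfrac14\,\mathbf E\|V_k-z\|^2 .$$
Since $\mathbf E\|V_0-z\|^2\le ds^2$, it follows that $I(V_{L-1};S_{L-1})\le d\,4^{-L}/2$. By Pinsker's inequality, the pair $(V_{L-1},S_{L-1})$ is within total variation distance $\delta$ of an independent pair with the same marginals. A decision independent of $V_{L-1}$ has expected cost at least $f^*(z)$. Hence
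$$\mathcal R_N^*\ge f^*(z)-\mathbf Ef^*(V_{L-1})-\delta\Delta .$$
Adding (3.3) for $k=0,\dots,L-2$ gives $L\mathcal R_N^*\ge f^*(z)-\int f^*dP-\delta\Delta$. Take the supremum over $z$ and $P$. $\square$

The theorem requires no symmetry of $\bar U$, and no smoothness or uniqueness of solutions. The additive term can be made polynomially small, since $L$ grows only logarithmically in $1/\delta$.

**4. Application to mean-variance portfolio optimization.** Efficient frontiers computed from sample means promise more than the portfolios deliver; see Broadie [5]. We show that one estimate of the mean removes most of this optimism at many points of the frontier at once.

**4.1 Portfolio setup.** There are $n$ assets with known positive definite covariance matrix $\Sigma$ and unknown mean $\mu\in\bar U$. We observe $N$ i.i.d. returns $R$ for which $\Sigma^{-1/2}(R-\mu)$ is $1$-subgaussian around zero, for instance normal returns. For a convex compact set $X$ of portfolios and $\lambda_1,\dots,\lambda_m\in[0,1]$, consider
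$$\min_{x\in X}\ f_j(x,\mu):=(1-\lambda_j)\sqrt{x^\top\Sigma x}-\lambda_j\,x^\top\mu. \tag{$MV^j_\mu$}$$
Let $L$ and $s_N$ be given by (1.1) with $d=n$. Let $\Gamma_j$ be the function of Section 3.5 for $f_j$, computed in the coordinates $\Sigma^{-1/2}\mu$.

**4.2 A reliable estimated frontier.**

THEOREM 4.1 *Under the assumptions of Section 4.1, there are an estimator $\hat\mu\in\bar U$ and solutions $\hat x_j$ of $(MV^j_{\hat\mu})$ such that, with probability at least $1-2\alpha-\delta$,*
$$\big|\hat x_j^\top(\hat\mu-\mu)\big|\le s_N\sqrt{2\log(2m/\alpha)}\;\sqrt{\hat x_j^\top\Sigma\hat x_j}\qquad\text{for all }j, \tag{4.1}$$
$$\sum_{j=1}^m\big(f_j(\hat x_j,\mu)-f_j^*(\mu)\big)\le\frac1\alpha\sum_{j=1}^m\Gamma_j(s_N). \tag{4.2}$$

PROOF. Let $A$ be the compact set of tuples $(z,x_1,\dots,x_m)$ with $x_j$ optimal for $(MV_z^j)$. Let $\ell$ indicate that (4.1) or (4.2) fails. Both are closed conditions on $A$.

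Fix a tuple, and let $\mu$ be an $s_N$-subgaussian perturbation of $z$ within $\bar U$, in the coordinates above. By Chernoff's bound, (4.1) fails with probability at most $\alpha$. The left side of (4.2) is non-negative and has mean at most $\sum_j\Gamma_j(s_N)$. By Markov's inequality, (4.2) fails with probability at most $\alpha$. Now apply Theorem 2.1. $\square$

For fixed $m$, $\alpha$ and $\delta$, the error in (4.1) is $O(\log n/\sqrt N)$ per unit of risk. For the sample mean it can be of order $\sqrt{n/N}$. This happens for normal returns with $\Sigma=I$, $\mu=0$, $\lambda=1$ and $X=\{x:\mathbf 1^\top x=1,\ \|x\|\le1\}$.

Theorem 3.4 bounds what this reliability costs. If $N':=\lfloor N/(256L^2)\rfloor\ge1$, then
$$\Gamma_j(s_N)\le L\,\mathcal R^*_{N'}+\delta\Delta,$$
where $\mathcal R^*_{N'}$ and $\Delta$ refer to the $j$-th problem. Robust portfolios with uncertain constraints, such as a required expected return, are covered by Theorem 3.3 under its Slater condition.

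**5. Conclusion and outlook.** For subgaussian observations with known variance proxy, estimation error can be treated as a random perturbation of a known nominal parameter, at the price of a factor $\log d$ in its size. This extends the implication from well-posedness to consistency in [22] to finite samples and high dimension, with consistency understood as feasibility and near-optimality. For affine objective uncertainty and normal data, the resulting condition is necessary up to logarithmic factors. We have not proved a converse for uncertain constraints.

Three questions remain open.

- Can the factor $L$ in $s_N$ be replaced by a quantity independent of $d$?
- For which problems can the estimator be computed efficiently? Our construction passes through a minimax argument and proves existence only.
- Does a transfer theorem hold for heavy-tailed returns with unknown covariance matrix?
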